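\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{On isoperimetry and sampling for feasible sets of quadratic programs}
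\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The feasible set of a quadratically constrained quadratic program can be disconnected, and its volume is NP-hard to approximate. Eigenvalue multiplicity is known to make the semidefinite relaxation describe the convex hull of this set. We show that a constant factor more multiplicity rules out bottlenecks in the nonconvex set itself. Suppose that $m$ quadratic inequalities define a set of positive volume and finite diameter $D$ in $\R^n$. Suppose also that the smallest eigenvalue of every linear combination of their Hessians has multiplicity at least $k\geq C_0m$, where $C_0$ is an absolute constant. We prove that the Cheeger constant of the set is at least $10^{-4}\sqrt{k}/D$. Given a point with normalized slack $r$, we can then sample from the set and approximate its volume, with error $\epsilon$, in time polynomial in $n$, $D/r$ and $1/\epsilon$. The multiplicity condition is optimal up to the value of $C_0$: the set can be disconnected when $k=m-1$, and approximating its volume is NP-hard when $k=m-3$.
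\end{abstract}

\section{Introduction}
\label{sec:intro}

The feasible set of a quadratically constrained quadratic program (QCQP) can be written as
\begin{equation}
\label{eq:S}
\cS:=\{x\in\R^n:\ q(x)\in Y\},\qquad q_i(x)=x^\top A_ix+2b_i^\top x+c_i\quad(i\in[m]),
\end{equation}
where the matrices $A_i$ are symmetric, possibly indefinite, and $Y\subseteq\R^m$ is closed and convex. The usual inequality constraints correspond to $Y=-\R^m_+$. The standard semidefinite programming (SDP) relaxation of $\cS$ is
\[
\cS_{\mathrm{SDP}}:=\left\{x\in\R^n:\ \exists X\succeq xx^\top\text{ with }\left(\ip{A_i,X}+2b_i^\top x+c_i\right)_{i\in[m]}\in Y\right\}.
\]

One well-studied source of tractability is symmetry. Under dual strict feasibility, Beck~\cite{beck} proved that the relaxation has the correct optimal value for quadratic matrix programs (QMPs), in which $A_i=I_k\otimes\mathbb A_i$, provided $k\geq m$. Wang and K{\i}l{\i}n\c{c}-Karzan~\cite{wk22} related this to the nullity of the singular matrices in the cone of convex Lagrange multipliers. In~\cite{wk24} they introduced rounding directions and showed that the condition $k\geq m$ gives \emph{convex hull exactness} for QMPs.

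Convex hull exactness concerns the extreme points of $\cS$. Convex bodies have a second basic algorithmic property, which concerns their interior. They have no bottlenecks~\cite{ls93,kls}, so random walks can sample from them and estimate their volume~\cite{dfk}. Outside of convexity this is known for special classes, such as star-shaped bodies~\cite{cdv} and suitable smooth images of convex bodies~\cite{abgm}. Vempala and Wibisono~\cite{vw} recently gave a sampler for nonconvex sets that \emph{assumes} isoperimetry and a volume growth condition. On the quadratic side, Barvinok and Rudelson~\cite{br} combine the SDP relaxation with Fourier analysis to certify that a system has a solution. Wei~\cite{wei} proves that the Riesz kernels of hyperbolic polynomials are log-concave for large exponents. For homogeneous QMPs this describes the distribution of the values $q(x)$. Neither result addresses how the solutions are connected to one another in $\R^n$.

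In this paper we show that, up to a constant factor, the condition behind convex hull exactness also gives isoperimetry. Let $k$ be the least multiplicity of the smallest eigenvalue of a linear combination of $A_1,\dots,A_m$, and assume $k\geq C_0m$ for an absolute constant $C_0$. Theorem~\ref{thm:iso} states that if $\cS$ has positive volume and finite diameter $D$, then its Cheeger constant is at least $10^{-4}\sqrt k/D$. The bound depends on neither $n$ nor the coefficients. No convexity of $\cS$, smoothness of its boundary, or Kronecker structure is required. For inequality constraints, Theorem~\ref{thm:alg} deduces that the ball walk samples from $\cS$ and approximates $\vol(\cS)$ to within $\epsilon$ in time polynomial in $n$, $D/r$ and $1/\epsilon$. Here $r$ is the normalized slack of a given feasible point. The number of constraints may be as large as a constant fraction of $n$. To our knowledge, these are the first isoperimetric and sampling guarantees obtained from a condition for SDP exactness.

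The hypothesis is necessary up to the constant. For \emph{every} family $A_1,\dots,A_m$ whose span contains the identity, Proposition~\ref{prop:nec} shows that if $k<m$, then some linear terms and some convex $Y$ make $\cS$ disconnected. Section~\ref{sec:apps} treats two examples and shows that approximating the volume is NP-hard for QMPs with $k=m-3$. We do not determine the best $C_0$, and our proof gives a large value. Our running times are polynomial in $D/r$, not in $\log(D/r)$.

The proof has three steps. First, the SDP relaxation with a log-determinant objective selects a Gaussian measure, in whose coordinates $q$ is close to linear on all but an exponentially small set. Choosing a Gaussian by maximum entropy is an idea of Barvinok and Hartigan~\cite{bh}, and our Fourier estimate is in the spirit of~\cite{br}. Second, we treat cuts into two equal halves with Bochner's identity~\cite{bgl}. Its nonconvex term can be arbitrarily large pointwise, but it becomes small after one integration by parts. Third, we pass to all cuts by running Eldan's stochastic localization~\cite{eldan,lv} until the cut is balanced. For log-concave measures, a reduction to balanced cuts follows from concavity of the isoperimetric profile~\cite{milman}. We use instead that localization only adds a linear function and a multiple of $|x|^2$ to the problem, which leaves $k$ unchanged.

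\subsection{Notation}
Let $[m]:=\{1,\dots,m\}$ and $t_+:=\max(t,0)$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The closed ball of radius $r$ about the origin is $B_r$, and $\cN$ is the standard Gaussian measure on $\R^n$. The Jacobian matrix of a map $V$ is $DV$, and its derivative in direction $v$ is $D_vV$. The \emph{quadratic part} of $x^\top Ax+2b^\top x+c$ is the matrix $A$. For a closed set $T$ and a measure $\mu$, let $T_\epsilon:=\{x:\dist(x,T)\leq\epsilon\}$ and
\[
\mu^+(T):=\liminf_{\epsilon\downarrow0}\ \mu(T_\epsilon\setminus T)/\epsilon .
\]
The letters $C$ and $c$ denote positive absolute constants that may change from line to line. They do not depend on $C_0$, which is chosen last.

\section{Preliminaries}
\label{sec:prelim}

Let $A(\gamma):=\sum_i\gamma_iA_i$ and $\cL:=\spann\{I,A_1,\dots,A_m\}$. The following parameter is at least the quadratic eigenvalue multiplicity of~\cite{wk22}.

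\begin{definition}
The \emph{multiplicity} of $A_1,\dots,A_m$ is the largest integer $k$ such that, for every $\gamma\in\R^m$, the smallest eigenvalue of $A(\gamma)$ has multiplicity at least $k$.
\end{definition}

Equivalently, every singular positive semidefinite matrix in $\cL$ has nullity at least $k$. Adding a function with quadratic part in $\cL$ to the list $q_1,\dots,q_m$ does not change $k$.

\begin{assumption}
\label{as:mult}
We have $k\geq C_0m$, where $C_0$ is a sufficiently large absolute integer constant.
\end{assumption}

We use the multiplicity through the next two lemmas.

\begin{lemma}
\label{lem:spec}
Let $P,M\in\cL$ with $P\succ0$, and let $H=P^{-1/2}MP^{-1/2}$. Then $k\|H\|^2\leq\|H\|_F^2$. Moreover, $k\|P^{-1}\|\leq\tr P^{-1}$.
\end{lemma}
\begin{proof}
The matrices $\lambda_{\max}(H)P-M$ and $M-\lambda_{\min}(H)P$ lie in $\cL$ and are singular and positive semidefinite. So both extreme eigenvalues of $H$ have multiplicity at least $k$. For the second claim, take $M=I$.
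\end{proof}

\begin{lemma}
\label{lem:rays}
Let $M_1,\dots,M_j$ span $\cL$, let $Q(v):=(v^\top M_iv)_{i\in[j]}$, and let $\cK$ be the convex cone generated by $Q(\R^n)$. Then $\cK$ is closed. It is generated by nonzero vectors $\kappa$ for each of which there is a $k$-dimensional subspace $E$ with $Q(v)=|v|^2\kappa$ for all $v\in E$.
\end{lemma}
\begin{proof}
As $I\in\cL$, the compact set $\conv\{Q(v):|v|=1\}$ lies in a hyperplane that misses the origin, and it generates $\cK$. An exposed point $\kappa$ of this set is the unique minimizer of some $\ip{\gamma,\cdot}$. Hence every unit vector in the bottom eigenspace of $\sum_i\gamma_iM_i$ is mapped to $\kappa$. Every extreme point is a limit of exposed points~\cite[Theorem 18.6]{rock}, so it inherits a subspace $E$ by compactness of the Grassmannian.
\end{proof}

We now put our measures in a normal form.

\begin{definition}
A quadratic map $p:\R^n\to\R^d$ is \emph{flat} if $|x|^2-n$ is a linear combination of its coordinates and, for all $\xi\in\R^d$,
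\begin{gather}
\ip{\xi,p(x)}=\tfrac12\left(x^\top H(\xi)x-\tr H(\xi)\right)+\beta(\xi)^\top x,\notag\\
\|H(\xi)\|_F^2+|\beta(\xi)|^2=|\xi|^2,\qquad k\|H(\xi)\|^2\leq\|H(\xi)\|_F^2,\label{eq:flat}
\end{gather}
where the symmetric matrix $H(\xi)$ and the vector $\beta(\xi)$ are linear in $\xi$. A \emph{centered weight} is a function $w=e^{-W}$ with $\int w(p)\,d\cN>0$, where $W:\R^d\to[0,\infty]$ is closed and convex and $W(0)=0$. We write $\mu_w$ for the probability measure proportional to $w(p(x))\,d\cN(x)$.
\end{definition}

A centered weight is nonincreasing along each ray from the origin.

\begin{lemma}
\label{lem:normal}
Let $f=(f_1,\dots,f_j)$ be quadratic functions with quadratic parts in $\cL$. Let $w$ be upper semicontinuous and log-concave on $\R^j$. Suppose $\{x:w(f(x))>0\}$ has positive volume and diameter at most $D<\infty$, and let $\mu$ be the probability measure with density proportional to $w(f(x))$. Then $\mu$ is the image of some $\mu_{w_0}$ under an affine map with Lipschitz constant at most $D/\sqrt k$. Here $w_0$ is a centered weight for a flat map with $d\leq j+1$ coordinates.
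\end{lemma}
\begin{proof}
Translate so that $\mu$ is supported in $B_D$. Append $|x|^2$ to $f$, and multiply $w$ by the indicator that this coordinate is at most $D^2$. Then replace $f$ by a basis of its span modulo constants. Now $f$ has $d\leq j+1$ coordinates, and $\mu$ has density proportional to $e^{-W(f(x))}$ with $W$ closed and convex.

Let $f(u,X)$ be the affine map obtained from $f(x)$ by replacing $(x,xx^\top)$ with $(u,X)$. It is onto $\R^d$. Consider the convex program
\[
\min\left\{W(f(u,X))-\tfrac12\log\det(X-uu^\top):\ X\succ uu^\top\right\}.
\]
The objective is finite at the first two moments of $\mu$, and it is finite only if $\tr X\leq D^2$. Thus a minimizer $(u,X)$ exists. Set $\Sigma:=X-uu^\top$ and $\bar y:=f(u,X)$. By optimality and the chain rule for subgradients~\cite[Theorem 23.9]{rock}, there is $\gamma\in\partial W(\bar y)$ such that $\ip{\gamma,f(\cdot,\cdot)}$ has gradient $(-\Sigma^{-1}u,\frac12\Sigma^{-1})$. That is,
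\[
\ip{\gamma,f(x)}=\tfrac12(x-u)^\top\Sigma^{-1}(x-u)+\text{const}.
\]
In particular $\Sigma^{-1}\in\cL$, and Lemma~\ref{lem:spec} gives $\|\Sigma\|\leq\tr(\Sigma)/k\leq D^2/k$.

Let $W_0(h):=W(\bar y+h)-W(\bar y)-\ip{\gamma,h}\geq0$ and $p(x):=f(u+\Sigma^{1/2}x)-\bar y$. Then $\mu$ is the image under $x\mapsto u+\Sigma^{1/2}x$ of the measure proportional to $e^{-W_0(p)}d\cN$. The map $p$ has mean zero under $\cN$, and $\ip{\gamma,p(x)}=\frac12(|x|^2-n)$. The inequality in \eqref{eq:flat} is Lemma~\ref{lem:spec}. Finally, $\|H(\xi)\|_F^2+|\beta(\xi)|^2$ is positive definite in $\xi$ by linear independence. A linear change of coordinates in $\R^d$ gives the equality in \eqref{eq:flat}.
\end{proof}

\section{Isoperimetry}
\label{sec:iso}

In Sections~\ref{sec:typical} and~\ref{sec:balanced}, we fix a flat map $p:\R^n\to\R^d$ and assume that $k/d$ exceeds a sufficiently large absolute constant.

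\subsection{Flat maps near typical points}
\label{sec:typical}

Let $J:=Dp$, so that $J(x)^\top\xi=H(\xi)x+\beta(\xi)$, and let $G:=JJ^\top$. Define $\ell:\R^n\to\R^d$ by
\[
\ip{\xi,\ell(x)}:=x^\top H(\xi)x-\tr H(\xi)+\beta(\xi)^\top x .
\]
We measure how atypical a point is by
\[
\tau(x):=\max\left\{\sqrt k\,\|G(x)-I\|,\ |p(x)|,\ |\ell(x)|\right\},\qquad \Omega:=\{\tau<\sqrt k/2\}.
\]
The sublevel sets of $\tau$ are compact, because $p$ controls $|x|^2$. On $\Omega$, the singular values of $J$ lie in $[\frac12,\frac32]$. We also have $\|D_vJ\|\leq|v|/\sqrt k$ and $(D\ell)^\top\xi=2J^\top\xi-\beta(\xi)$. Hence $\tau$ is locally $4$-Lipschitz on $\Omega$.

The following vector field changes $p$ at a prescribed rate $z$.

\begin{lemma}
\label{lem:div}
Let $z:\Omega\to\R^d$ be locally Lipschitz, and let $a:=J^\top G^{-1}z$. Then $Ja=z$ and $|a|\leq2|z|$. At almost every point of $\Omega$,
\[
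\Big|\dv a-\ip{x,a}-\sum_{i=1}^d\ip{\xi_i,D_{v_i}z}\Big|\leq\Big(4\tau+\frac{8d}{\sqrt k}\Big)|z|,
\]
where $v_i=J^\top\xi_i$ is any orthonormal basis of the range of $J^\top$. Moreover $|\xi_i|\leq2$.
\end{lemma}
\begin{proof}
Put $\lambda:=G^{-1}z$, so that $|\lambda|\leq4|z|$ and $a=H(\lambda)x+\beta(\lambda)$. The bounds on $a$ and $\xi_i$ follow from the bound on the singular values. We have
\[
\dv a-\ip{x,a}=-\ip{\lambda,\ell}+\tr(J^\top D\lambda)=-\ip{\lambda,\ell}+\sum_i\ip{\xi_i,G\,D_{v_i}\lambda}.
\]
Differentiating $G\lambda=z$ gives
\[
\ip{\xi_i,G\,D_{v_i}\lambda}=\ip{\xi_i,D_{v_i}z}-v_i^\top H(\xi_i)a-v_i^\top H(\lambda)v_i .
\]
By \eqref{eq:flat}, each of the last two terms is at most $4|z|/\sqrt k$ in absolute value.
\end{proof}

The flow of this field moves points between level sets of $p$ with controlled distortion.

\begin{lemma}
\label{lem:flow}
Let $r_0:=\sqrt k/40$. There is a smooth map $\Psi:\{\tau\leq r_0\}\times B_{r_0}\to\R^n$ with $p(\Psi(x,h))=h$ and $\|D\Psi\|\leq C$ such that the following hold for $\sqrt d\leq r\leq r_0/17$. If $\tau(x)\leq r$ and $|h|\leq r$, then
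\[
\tau(\Psi(x,h))\leq17r\quad\text{and}\quad\Psi(\Psi(x,h),p(x))=x .
\]
For every Borel function $F\geq0$,
\begin{equation}
\label{eq:exchange}
\int_{\tau\leq r}\int_{B_r}F(\Psi(x,h),p(x))\,dh\,d\cN(x)\leq e^{Cr^2}\int_{\R^n}\int_{B_r}F(x,h)\,dh\,d\cN(x).
\end{equation}
\end{lemma}
\begin{proof}
For constant $z$, let $\Phi_z$ be the time-one map of the field $a=J^\top G^{-1}z$. Suppose $\tau(x)\leq r\leq r_0$ and $|z|\leq2r$. The trajectory from $x$ has speed at most $4r$, so it stays in $\{\tau\leq17r\}\subset\Omega$. Also $p(\Phi_z(x))=p(x)+z$ and $\Phi_{-z}(\Phi_z(x))=x$. Set $\Psi(x,h):=\Phi_{h-p(x)}(x)$. On $\Omega$ we have $\|D_xa\|\leq C|z|/\sqrt k\leq C$ and $\|D_za\|\leq2$, so Gronwall's inequality gives $\|D\Psi\|\leq C$.

By Lemma~\ref{lem:div} and $d\leq r^2$, we have $|\dv a-\ip{x,a}|\leq Cr^2$ along the trajectory. By Liouville's formula, $\Phi_z$ changes $\cN$ by a factor between $e^{-Cr^2}$ and $e^{Cr^2}$. The injective map $(x,h)\mapsto(\Psi(x,h),p(x))$ is the composition
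\[
(x,h)\mapsto(x,z)=(x,h-p(x))\mapsto(x',z)=(\Phi_z(x),z)\mapsto(x',p(x')-z).
\]
The first and last steps preserve $d\cN\,dh$. This gives \eqref{eq:exchange}.
\end{proof}

The weight $w$ may be concentrated on an arbitrarily thin set. We therefore need estimates for densities, and not only for probabilities. Call $R(x)=\frac12(x^\top Mx-\tr M)+v^\top x$ \emph{admissible} if $\|M\|\leq1/\sqrt k$ and $\|M\|_F^2+|v|^2\leq1$.

\begin{lemma}
\label{lem:density}
Let $R$ be admissible and $0\leq s\leq\sqrt k/4$. Then $\int e^{sR}d\cN\leq e^{s^2}$. The image of $e^{sR}d\cN$ under $p$ has a continuous density bounded by $2^de^{s^2}$.
\end{lemma}
\begin{proof}
Let $T:=(I-sM)^{-1/2}$ and $u:=sT^2v$. Then $\frac45I\preceq T^2\preceq\frac43I$ and $|u|\leq\sqrt k/3$. The measure $e^{sR}d\cN$ is $Z$ times the law of $u+Tg$, where $g\sim\cN$ and
\[
\log Z=-\tfrac12\log\det(I-sM)-\tfrac s2\tr M+\tfrac{s^2}2v^\top T^2v\leq\tfrac{s^2}2\|M\|_F^2+\tfrac{2s^2}3|v|^2\leq s^2 .
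\]
Fix $\xi$, and write $H=H(\xi)$ and $\beta=\beta(\xi)$. Let $\lambda_j$ be the eigenvalues of $THT$, and let $\beta'_j$ be the coordinates of $\beta':=T(\beta+Hu)$ in an eigenbasis. The characteristic function $\varphi$ of $p(u+Tg)$ satisfies
\[
-\log|\varphi(\xi)|=\frac14\sum_j\log(1+\lambda_j^2)+\frac12\sum_j\frac{\beta_j'^2}{1+\lambda_j^2}.
\]
Put $t:=2\|H\|_F^2/k$. By \eqref{eq:flat}, $\lambda_j^2\leq t$ for all $j$, and $\sum_j\lambda_j^2\geq kt/4$. Using concavity of the logarithm twice,
\[
-\log|\varphi(\xi)|\geq\frac k{16}\Big(\log(1+t)+\frac{8|\beta'|^2/k}{1+t}\Big)\geq\frac k{16}\log\Big(1+\frac{2\|H\|_F^2+8|\beta'|^2}k\Big).
\]
Since $|\beta|\leq\sqrt{5/4}\,|\beta'|+\|H\|_F/3$, we have $|\xi|^2\leq2\|H\|_F^2+8|\beta'|^2$. Therefore
\[
|\varphi(\xi)|\leq(1+|\xi|^2/k)^{-k/16}=\mathbb E\,e^{-\theta|\xi|^2/k},
\]
where $\theta$ has the gamma distribution with shape $k/16$. For $k\geq32d$,
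\[
\mathbb E\,\theta^{-d/2}\leq(\mathbb E\,\theta^{-d})^{1/2}\leq(k/16-d)^{-d/2}\leq(32/k)^{d/2}.
\]
Hence $(2\pi)^{-d}\int|\varphi|\leq(2\pi)^{-d}(32\pi)^{d/2}\leq2^d$, and Fourier inversion completes the proof.
\end{proof}

Let $\rho$ denote the continuous density of $p$ under $\cN$.

\begin{lemma}
\label{lem:typical}
We have $\rho\geq C^{-d}$ on $B_{\sqrt d}$. For every centered weight $w$, including $w\equiv1$, and all $\sqrt d\leq r\leq\sqrt k$,
\[
\mu_w(\tau>r)\leq C^de^{-cr^2}.
\]
\end{lemma}
\begin{proof}
For a unit vector $\xi$, the four functions
\[
\ip{\xi,p},\qquad\tfrac12\ip{\xi,\ell},\qquad\pm\tfrac{\sqrt k}2\,\xi^\top(G-I)\xi
\]
are admissible. For the last two, $M=\pm\sqrt kH(\xi)^2$ and $v=\pm\sqrt kH(\xi)\beta(\xi)$. Let $\xi$ range over a $\frac14$-net of the unit sphere with at most $9^d$ points. Then $\{\tau>r\}$ is covered by at most $4\cdot9^d$ sets $\{R>r/4\}$ with $R$ admissible. Apply Lemma~\ref{lem:density} with $s=r/8$. It gives
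\begin{equation}
\label{eq:gausstail}
\cN(\tau>r)\leq4\cdot9^de^{-r^2/64}.
\end{equation}
It also shows that the image under $p$ of the restriction of $\cN$ to $\{\tau>r\}$ has a density $\rho_r\leq4\cdot18^de^{-r^2/64}$. With $R=\ip{h/|h|,p}$, the same lemma gives $\rho_r(h)\leq\rho(h)\leq2^de^{r^2/64-r|h|/8}$. Use the first bound for $|h|\leq r$ and the second for $|h|>r$. Then, almost everywhere,
\begin{equation}
\label{eq:rhor}
\rho_r(h)\leq C^de^{-r^2/128}e^{-r|h|/128}.
\end{equation}

For the lower bound on $\rho$, use \eqref{eq:gausstail} to choose $r'=C\sqrt d\geq\sqrt d$ with $\cN(\tau\leq r')\geq\frac12$. Let $U\subseteq B_{\sqrt d}$ be Borel, and apply \eqref{eq:exchange} with radius $r'$ to the indicator of $\{p(x)\in U\}$. We get $\frac12\vol(U)\leq e^{Cd}\vol(B_{r'})\int_U\rho$. As $\vol(B_{r'})\leq C^d$, the bound follows.

Finally, $w$ is nonincreasing along rays and $r\geq\sqrt d$. So for every unit vector $\xi$,
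\[
\int_{\sqrt d}^\infty w(t\xi)e^{-rt/128}t^{d-1}dt\leq w(\sqrt d\,\xi)\,(d-1)!\Big(\frac{128}r\Big)^d\leq128^d\int_0^{\sqrt d}w(t\xi)t^{d-1}dt .
\]
Together with \eqref{eq:rhor}, this gives
\[
\int w\rho_r\leq C^de^{-r^2/128}\int_{B_{\sqrt d}}w\leq C^de^{-r^2/128}\int w\rho .\qedhere
\]
\end{proof}

\subsection{Balanced cuts}
\label{sec:balanced}

A local curvature estimate cannot exclude two large components that are separated by atypical points. We first exclude this with a crude inequality that loses a factor $e^{Cd}$.

\begin{lemma}
\label{lem:crude}
Let $w$ be a centered weight. For every smooth $u:\R^n\to[-1,1]$,
\[
\Var_{\mu_w}(u)\leq e^{Cd}\int|\nabla u|^2d\mu_w+10^{-4}.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:typical}, fix $r=C_1\sqrt d$, with $C_1\geq1$, so that $\mu_w(\tau>r)\leq10^{-5}$. Let $r'=C_2r$, where $C_2\geq17$ is an absolute constant chosen below. Put $Z:=\int w(p)\,d\cN$ and $\omega:=\int_{B_r}w$, and let $\nu$ be the probability measure with density $w/\omega$ on $B_r$. Monotonicity along rays and the lower bound on $\rho$ give
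\begin{equation}
\label{eq:omega}
\omega\leq C_1^d\int_{B_{\sqrt d}}w\leq e^{Cr^2}Z .
\end{equation}
Let $\theta:=\min\{(2-\tau/r')_+,1\}$. Define $U(x,h):=\theta(x)\,u(\Psi(x,h))$ on $\R^n\times B_r$, with $U=0$ where $\theta=0$.

A log-concave probability measure on $B_r$ has Poincar\'e constant at most $Cr^2$~\cite{kls,bobkov}. By tensorization, so does $\cN\otimes\nu$. We have $|\nabla U|\leq C|\nabla u|(\Psi)\mathbf 1_{\tau\leq2r'}+C\mathbf 1_{\tau>r'}$. Apply \eqref{eq:exchange} with radius $2r'$ and $F=|\nabla u(x)|^2w(p(x))$. As $\vol(B_{2r'})\leq e^{Cr'^2}$, this and \eqref{eq:gausstail} give
\[
\Var_{\cN\otimes\nu}(U)\leq Cr^2\Big(\frac Z\omega e^{Cr'^2}\int|\nabla u|^2d\mu_w+C^de^{-cr'^2}\Big).
\]

Let $\bar U\in[-1,1]$ be the mean of $U$. Apply \eqref{eq:exchange} with radius $r$ and $F=(U(x,h)-\bar U)^2w(h)$. By Lemma~\ref{lem:flow}, the integrand on the left is $(u(x)-\bar U)^2w(p(x))$. Since $\vol(B_r)\geq1$,
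\[
\int_{\tau\leq r}(u-\bar U)^2d\mu_w\leq e^{Cr^2}\frac\omega Z\Var_{\cN\otimes\nu}(U).
\]
Combining the last two displays with \eqref{eq:omega},
\[
\Var_{\mu_w}(u)\leq4\cdot10^{-5}+e^{Cr'^2}\int|\nabla u|^2d\mu_w+e^{Cr^2-cr'^2}.
\]
The constants $C$ and $c$ here do not depend on $C_2$. Choose $C_2$ so that the last term is at most $10^{-5}$.
\end{proof}

We now remove the factor $e^{Cd}$. This is possible because the atypical set has measure $e^{-ck}$, which is far smaller than $e^{-Cd}$. The last step of the proof plays the role of the Buser--Ledoux passage from a spectral gap to isoperimetry~\cite{ledoux}.

\begin{proposition}
\label{prop:balanced}
Let $w$ be a centered weight. For every Lipschitz $g:\R^n\to[0,1]$,
\[
\Var_{\mu_w}(g)\leq2000\int|\nabla g|\,d\mu_w+\frac1{20}.
\]
\end{proposition}
\begin{proof}
We may assume that $g$ is smooth and that $W=-\log w$ is finite and smooth. Indeed, the Moreau envelopes of $W$ are nonnegative $C^1$ convex functions that vanish at $0$ and converge pointwise to $W$. Each of them is in turn a pointwise limit of its mollifications, after we subtract their tangent planes at $0$. The inequality passes to these limits by dominated convergence.

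Write $d\mu=d\mu_w\propto e^{-\phi}dx$ with $\phi=\frac12|x|^2+W(p)$. Let $\dv_\mu V:=\dv V-\ip{\nabla\phi,V}$ and $Lu:=\dv_\mu\nabla u$. Let $\|\cdot\|_2$ be the norm of $L^2(\mu)$, with the Frobenius norm used for matrices. Set $g_0:=g-\int g\,d\mu$ and $\alpha:=e^{-C_3d}\leq1/200$, where $C_3$ is chosen in Step 3.

By the Lax--Milgram theorem, there is $u$ with $u,\nabla u\in L^2(\mu)$ that solves
\[
\alpha u-Lu=g_0
\]
weakly against all such functions. It is smooth by elliptic regularity. Testing against $1$ and $(\pm u-1/\alpha)_+$ shows that $\int u\,d\mu=0$ and $|\alpha u|\leq1$. Hence $|Lu|\leq2$.

\emph{Step 1: cutting off the atypical points.} Let $r_1:=\sqrt k/32$ and $\delta:=\mu(\tau>r_1)$. By Lemma~\ref{lem:typical}, $\delta\leq\alpha^4/8$ once $k/d$ is large enough in terms of $C_3$. Define the $1$-Lipschitz functions
\[
\eta:=\min\{(\tau-r_1)_+/4,\,1\},\qquad\chi:=\min\{(r_1+8-\tau)_+/4,\,1\}.
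\]
Then $\chi$ is supported in the compact set $\{\tau\leq\sqrt k/16\}$. Also $1-\chi\leq\eta$ and $|\nabla\chi|\leq\eta$ almost everywhere. Testing the equation against $\eta^2u$ gives
\[
\|\eta\nabla u\|_2^2\leq\frac{2\delta}\alpha+\frac12\|\eta\nabla u\|_2^2+\frac{2\delta}{\alpha^2},
\]
so $\|\eta\nabla u\|_2\leq\alpha$. The field $V:=\chi\nabla u$ is Lipschitz and compactly supported, and
\begin{equation}
\label{eq:divV}
\|\dv_\mu V-Lu\|_2\leq2\sqrt\delta+\alpha\leq2\alpha .
\end{equation}

\emph{Step 2: Bochner's identity.} Two integrations by parts give
\[
\|\dv_\mu V\|_2^2=\int\left(\tr(DV\,DV)+V^\top\nabla^2\phi\,V\right)d\mu .
\]
As $DV=\chi\nabla^2u+\nabla u\nabla\chi^\top$, we have $\tr(DV\,DV)\geq\|DV\|_F^2-\eta^2|\nabla u|^2$. As $W$ is convex, $\nabla^2\phi\succeq I+H(\nabla W(p))$. Therefore
\begin{equation}
\label{eq:bochner}
\|\dv_\mu V\|_2^2+\alpha^2\geq\|DV\|_2^2+\|V\|_2^2+\int V^\top H(\nabla W(p))V\,d\mu .
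\end{equation}
We have no bound on $\nabla W$, so we integrate the last term by parts. Define $z$ by $\ip{\xi,z}=V^\top H(\xi)V$, so that $|z|\leq|V|^2/\sqrt k$. Let $a=J^\top G^{-1}z$, extended by zero outside $\Omega$. Since $Ja=z$ and $\nabla\phi=x+J^\top\nabla W(p)$,
\[
\int V^\top H(\nabla W(p))V\,d\mu=\int\ip{\nabla\phi-x,a}d\mu=\int\left(\dv a-\ip{x,a}\right)d\mu .
\]
In the notation of Lemma~\ref{lem:div},
\[
\Big|\sum_i\ip{\xi_i,D_{v_i}z}\Big|=2\Big|\sum_iV^\top H(\xi_i)D_{v_i}V\Big|\leq4\sqrt{\frac dk}\,|V|\,\|DV\|_F\leq\frac12\|DV\|_F^2+\frac{8d}k|V|^2 .
\]
On the support of $V$ we have $\tau\leq\sqrt k/16$. So Lemma~\ref{lem:div} yields
\[
|\dv a-\ip{x,a}|\leq\frac12\|DV\|_F^2+\Big(\frac14+\frac{16d}k\Big)|V|^2\leq\frac12\|DV\|_F^2+\frac12|V|^2 .
\]
By \eqref{eq:divV}, $\|\dv_\mu V\|_2\leq3$. Thus \eqref{eq:bochner} gives
\begin{equation}
\label{eq:H1}
\|V\|_2^2+\|DV\|_2^2\leq20 .
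\end{equation}

\emph{Step 3: the term $\alpha u$ is small.} By \eqref{eq:H1}, $\|\nabla u\|_2\leq\|V\|_2+\|\eta\nabla u\|_2\leq5$. Lemma~\ref{lem:crude}, applied to $\alpha u$, gives $\|\alpha u\|_2^2\leq25e^{Cd}\alpha^2+10^{-4}$. Choose $C_3$ so that $\|\alpha u\|_2\leq0.02$. Then \eqref{eq:divV} gives $\|\dv_\mu V+g_0\|_2\leq0.03$.

\emph{Step 4: truncation.} Let $\widetilde V:=V/(1+|V|/2000)$. Then $|\widetilde V|\leq2000$ and
\[
|\dv_\mu\widetilde V-\dv_\mu V|\leq\frac{|V|}{2000}\left(|\dv_\mu V|+\|DV\|_F\right).
\]
By \eqref{eq:H1}, the right side has integral at most $\sqrt{20}(3+\sqrt{20})/2000<0.02$. Hence
\[
\Var_\mu(g)=\int gg_0\,d\mu\leq-\int g\dv_\mu\widetilde V\,d\mu+0.05=\int\ip{\nabla g,\widetilde V}d\mu+0.05 .\qedhere
\]
\end{proof}

\subsection{Sufficient conditions for isoperimetry}

We can now state the main theorem. The uniform measure on $\cS$ is the case $w=\mathbf 1_Y$. If a quadratic objective is included among the $q_i$, then the theorem also covers its Gibbs measures on the feasible set.

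\begin{theorem}
\label{thm:iso}
Suppose Assumption~\ref{as:mult} holds. Let $w$ be upper semicontinuous and log-concave on $\R^m$, and suppose $\{x:w(q(x))>0\}$ has positive volume and diameter at most $D<\infty$. Let $\mu$ be the probability measure with density proportional to $w(q(x))$, and let $\psi:=10^{-4}\sqrt k/D$. Then every closed $T\subseteq\R^n$ satisfies
\begin{equation}
\label{eq:cheeger}
\mu^+(T)\geq\psi\min\{\mu(T),1-\mu(T)\}.
\end{equation}
Consequently, for all nonempty Borel sets $T_1$ and $T_2$,
\begin{equation}
\label{eq:three}
\mu\left(\R^n\setminus(T_1\cup T_2)\right)\geq\psi\,\dist(T_1,T_2)\min\{\mu(T_1),\mu(T_2)\}.
\end{equation}
\end{theorem}
\begin{proof}
We use the filtering description of stochastic localization~\cite{em}. Let $X\sim\mu$, let $(\mathsf B_t)$ be an independent standard Brownian motion in $\R^n$, and set $Z_t:=tX+\mathsf B_t$. The conditional law $\mu_t$ of $X$ given $(Z_s)_{s\leq t}$ has density proportional to
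\[
w(q(x))\exp\left(\ip{Z_t,x}-t|x|^2/2\right).
\]
This is a log-concave function of $m+1$ quadratics with quadratic parts in $\cL$, and it has the same support as $\mu$. So Lemma~\ref{lem:normal} applies to every $\mu_t$, with $d\leq m+2$. By Proposition~\ref{prop:balanced}, every Lipschitz $g:\R^n\to[0,1]$ satisfies
\[
\Var_{\mu_t}(g)\leq\frac{2000D}{\sqrt k}\int|\nabla g|\,d\mu_t+\frac1{20}.
\]
Take $g=(1-\dist(\cdot,T)/\epsilon)_+$ and let $\epsilon\downarrow0$. We find that
\begin{equation}
\label{eq:half}
\mu_t(T)=\tfrac12\quad\Longrightarrow\quad\mu_t^+(T)\geq\psi .
\end{equation}

For each Borel set $U$, the process $\mu_t(U)$ is a continuous bounded martingale. It converges to $\mathbf 1_U(X)$, because $Z_t/t\to X$ almost surely. Let $\sigma$ be the first time at which $\mu_t(T)=\frac12$. If $\mu(T)\leq\frac12$, then $\mu_t(T)\to0$ on the event $\sigma=\infty$, and optional stopping gives $\mathbb P(\sigma<\infty)=2\mu(T)$. Likewise, $\mathbb P(\sigma<\infty)=2(1-\mu(T))$ if $\mu(T)\geq\frac12$. Optional stopping also gives
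\[
\mu(T_\epsilon\setminus T)\geq\mathbb E\left[\mu_\sigma(T_\epsilon\setminus T)\,\mathbf 1_{\sigma<\infty}\right].
\]
By Fatou's lemma and \eqref{eq:half}, $\mu^+(T)\geq\psi\,\mathbb P(\sigma<\infty)$. This proves \eqref{eq:cheeger}.

For \eqref{eq:three}, apply \eqref{eq:cheeger} to $\{x:\dist(x,T_1)\leq s\}$ and integrate over $0<s<\dist(T_1,T_2)$.
\end{proof}

\begin{remark}
The order $\sqrt k/D$ is attained by a Euclidean ball in $\R^k$. By Cheeger's inequality, Theorem~\ref{thm:iso} also gives $\Var_\mu(g)\leq\frac{CD^2}k\int|\nabla g|^2d\mu$ for all Lipschitz $g$.
\end{remark}

\subsection{Necessary conditions and convex hull exactness}

We now compare isoperimetry with convex hull exactness for a fixed family of quadratic parts. We assume that $I\in\spann\{A_i\}$. Under dual strict feasibility, this holds after a linear change of variables. Part (i) below is the rounding argument of~\cite{wk22,wk24}, which we repeat in our setting for comparison.

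\begin{proposition}
\label{prop:nec}
Suppose $I\in\spann\{A_1,\dots,A_m\}$.
\begin{enumerate}
\item[(i)] If $k\geq m$, then $\conv(\cS)=\cS_{\mathrm{SDP}}$ for all $b_i$, $c_i$ and closed convex $Y$.
\item[(ii)] If $k\leq m-1$, then for some $b_i$, $c_i$ and compact convex $Y$, the set $\cS$ is a union of two disjoint compact sets of positive volume.
\item[(iii)] If $k\leq m-2$, then $\conv(\cS)\neq\cS_{\mathrm{SDP}}$ for some $b_i$, $c_i$ and compact convex $Y$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $x\in\cS_{\mathrm{SDP}}$. Then $q(x)+\sum_jt_j\kappa_j\in Y$ for finitely many $t_j>0$ and vectors $\kappa_j$ as in Lemma~\ref{lem:rays}, with $M_i=A_i$. The requirement $D_vq(x)\in\R\kappa_1$ amounts to $m-1<k$ linear conditions on $v$. So some unit vector $v$ in the subspace of $\kappa_1$ satisfies $q(x+sv)=q(x)+(\theta s+s^2)\kappa_1$ for some $\theta$ and all $s$. The equation $\theta s+s^2=t_1$ has one root of each sign. Thus $x$ lies between two points that need one term fewer, and induction gives $x\in\conv(\cS)$. The reverse inclusion is immediate.

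(ii) Choose a positive semidefinite $P\in\cL$ with nullity $k$, and let $e_1,\dots,e_k$ be an orthonormal basis of $\ker P$. Each $A_i$ restricts to a multiple of the identity form on $\ker P$. Otherwise, by first-order perturbation, the smallest eigenvalue of $P+\epsilon A_i$ would have multiplicity less than $k$ for small $\epsilon>0$. After an invertible linear change of the constraints, we may therefore assume that $A_1=I$, that $A_2=P$, and that $A_3,\dots,A_m$ vanish as forms on $\ker P$.

Give $q_i$ the linear term $e_{i-2}^\top x$ for $3\leq i\leq k+1$, and set all other linear and constant terms to zero. For $y=(1,0,\dots,0)$ we get $q^{-1}(y)=\{\pm e_k\}$. The map $q$ is proper, so a small closed ball $Y$ about $y$ has the required preimage.

(iii) In the same construction, also give $q_{k+2}$ the linear term $e_k^\top x$, and take $Y=\{y\}$. Then $\cS$ is empty, but $(x,X)=(0,e_ke_k^\top)$ is feasible for the relaxation.
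\end{proof}

\begin{corollary}
Suppose $I\in\spann\{A_1,\dots,A_m\}$, and let $b_i$, $c_i$ and $Y$ vary. If every bounded $\cS$ of positive volume has a positive Cheeger constant, then convex hull exactness always holds. Conversely, if convex hull exactness always holds, then the matrices $I_{2C_0}\otimes A_i$ satisfy Assumption~\ref{as:mult}, so Theorem~\ref{thm:iso} applies to them.
\end{corollary}
\begin{proof}
The first claim follows from (ii) and (i). For the second, (iii) gives $k\geq\max\{m-1,1\}\geq m/2$.
\end{proof}

\subsection{Sampling and volume}

To run a random walk, we also need most of $\cS$ to lie away from its boundary. For a convex body, this follows by shrinking the body toward an interior point. Our sets need not be star-shaped, so we shrink the constraint values instead.

\begin{lemma}
\label{lem:shrink}
Suppose Assumption~\ref{as:mult} holds, and let $f(x):=(q(x),|x|^2)$. For every Borel $U\subseteq\R^{m+1}$ and $0<s\leq1$,
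\[
\vol f^{-1}\big((1-s)f(0)+sU\big)\geq s^n\vol f^{-1}(U).
\]
\end{lemma}
\begin{proof}
Let $Q:\R^n\to\R^{d_1}$ and $\cK$ be as in Lemma~\ref{lem:rays}, for a basis of $\cL$. Let $\Lambda:\R^n\to\R^{d_2}$ list a basis of the span of the functions $b_i^\top x$. Put $d:=d_1+d_2\leq2m+1$, and let $\nu$ be the image of Lebesgue measure under $(Q,\Lambda)$. Since $f-f(0)$ is a linear function of $(Q,\Lambda)$, it suffices to prove that $\nu(sU)\geq s^n\nu(U)$ for Borel $U\subseteq\R^d$.

By Lemma~\ref{lem:spec}, the map $(Q,\Lambda)$ is flat after an affine change of coordinates in $\R^d$. The Gaussian density is a positive continuous function of $Q$. So Lemma~\ref{lem:density} shows that $\nu$ has a continuous density $F$, which vanishes outside $\cK\times\R^{d_2}$.

Let $\kappa$ and $E$ be as in Lemma~\ref{lem:rays}. For $x\in E^\perp$ and $v\in E$,
\[
(Q,\Lambda)(x+v)=(Q,\Lambda)(x)+K_xv+|v|^2(\kappa,0),
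\]
where $K_x:E\to\R^d$ is linear. As $k\geq d+2$, the kernel of $K_x$ contains a two-dimensional plane. On a plane, the map $v\mapsto|v|^2$ sends area to a multiple of Lebesgue measure on $\R_+$. By Fubini's theorem, $\nu$ is a mixture of Lebesgue measures on rays with direction $(\kappa,0)$. Hence $F$ is nondecreasing in this direction, and so in every direction of $\cK\times\{0\}$.

For $y\in\cK$, monotonicity and the scaling $x\mapsto sx$ give
\[
F(sy,sy')\geq F(s^2y,sy')=s^{n-2d_1-d_2}F(y,y').
\]
Integrating over $U$, we get $\nu(sU)\geq s^{n-d_1}\nu(U)\geq s^n\nu(U)$.
\end{proof}

The next theorem is stated in the usual real-number model, in which a uniform point of a ball can be drawn in polynomial time. Its gradient bound can always be arranged by scaling the constraints. The algorithm is the standard one for convex bodies~\cite{dfk,ls93}, and it accesses $\cS$ only through membership tests.

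\begin{theorem}
\label{thm:alg}
Suppose Assumption~\ref{as:mult} holds and $\cS=\{x:q_i(x)\leq0,\ \forall i\in[m]\}$. Suppose we are given $x_0$ and $0<r\leq D$ such that $\cS\subseteq x_0+B_D$ and, for every $i\in[m]$,
\[
q_i(x_0)\leq-r\qquad\text{and}\qquad|\nabla q_i|\leq1\text{ on }x_0+B_D .
\]
Then for every $\epsilon\in(0,1)$, in time polynomial in $n$, $D/r$ and $1/\epsilon$, one can
\begin{enumerate}
\item[(i)] generate a point whose law is within $\epsilon$ of the uniform measure on $\cS$ in total variation, and
\item[(ii)] compute a number that lies within a factor $1\pm\epsilon$ of $\vol(\cS)$ with probability at least $3/4$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $x_0=0$. Let $r_j:=\min\{D,\,r(1+1/n)^{j/2}\}$ and $\cS_j:=\cS\cap B_{r_j}$. Then $\cS_0=B_r$, and $\cS_N=\cS$ for some $1\leq N\leq Cn\log(2D/r)$. Define
\[
\cS_j(s):=\{x:\ q(x)\leq(1-s)q(0),\ |x|^2\leq sr_j^2\}\subseteq\cS_j .
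\]
By Lemma~\ref{lem:shrink}, $\vol\cS_j(s)\geq s^n\vol\cS_j$. Taking $s=n/(n+1)$ shows that $\vol\cS_{j-1}\geq e^{-1}\vol\cS_j$.

Fix $j$ and $\delta\in(0,\frac12)$, and let $\mu$ be uniform on $\cS_j$. Set $\cS':=\cS_j(1-\delta/n)$ and $\eta:=\delta r/(2n)$. Then $\mu(\cS')\geq1-\delta$, and $x+B_\eta\subseteq\cS_j$ for every $x\in\cS'$. The set $\cS'$ is defined by $m+1$ quadratic inequalities with multiplicity $k$. So, doubling $C_0$ if necessary, \eqref{eq:three} holds for its uniform measure with $\psi=c\sqrt k/D$.

Let $P_x$ be the law of one step of the ball walk, which proposes a uniform point of $x+B_\eta$ and moves there if it lies in $\cS_j$. Let $T\subseteq\cS_j$ satisfy $\delta<\mu(T)\leq\frac12$, and put
\[
T_1:=\{x\in\cS'\cap T:P_x(T^c)<\tfrac14\},\qquad T_2:=\{x\in\cS'\setminus T:P_x(T)<\tfrac14\},\qquad T_3:=\cS'\setminus(T_1\cup T_2).
\]
Two balls of radius $\eta$ whose centers are within $\eta/n$ share at least half of their volume. Hence $\dist(T_1,T_2)\geq\eta/n$. Let $\theta:=\min\{1,\psi\eta/n\}$. By \eqref{eq:three},
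\[
\mu(T_3)\geq\theta\min\{\mu(T_1),\mu(T_2)\}\geq\theta\left(\mu(T)-\delta-\mu(T_3)\right),
\]
so $\mu(T_3)\geq\frac\theta2(\mu(T)-\delta)$. By reversibility, the ergodic flow out of $T$ is at least $\mu(T_3)/8$. For the lazy walk it is therefore at least $\Phi\cdot(\mu(T)-\delta)$, where $\Phi:=\theta/32$.

Lov\'asz and Simonovits~\cite[Corollary 1.5]{ls93} show that, under such a bound, a lazy walk whose initial density with respect to $\mu$ is at most $M$ is within $M\delta+M(1-\Phi^2/2)^t$ of $\mu$ after $t$ steps. The uniform measure on $\cS_{j-1}$ has $M\leq e$. So $t=\lceil2\Phi^{-2}\log(1/\delta)\rceil$ steps give an error of at most $2e\delta$. Start from $B_r$ and run these walks for $j=1,\dots,N$ in turn. The errors add, so $\delta=\epsilon/(6N)$ proves (i), for $\cS$ and for every $\cS_j$.

For (ii), we have $\vol\cS=\vol B_r\cdot\prod_j(\vol\cS_{j-1}/\vol\cS_j)^{-1}$, and each ratio lies in $[1/e,1]$. By (i) and Hoeffding's inequality, polynomially many independent samples estimate all the ratios to within $c\epsilon/N$ with probability at least $3/4$.
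\end{proof}

\section{Example applications of Theorems~\ref{thm:iso} and~\ref{thm:alg}}
\label{sec:apps}

\subsection{Quadratic matrix programs}

In a QMP, the variable is a matrix $X\in\R^{N\times k}$, and the constraint functions are
\[
q_i(X)=\tr(X^\top\mathbb A_iX)+2\tr(\mathbb B_i^\top X)+c_i .
\]
The quadratic parts are $I_k\otimes\mathbb A_i$, so the multiplicity is at least $k$. Theorems~\ref{thm:iso} and~\ref{thm:alg} therefore apply to bounded feasible sets whenever $k\geq C_0m$, for any $N$ and any symmetric matrices $\mathbb A_i$. One example is the set of configurations of $N$ points in $\R^k$ with $\|X\|_F\leq1$, subject to fewer than $\lfloor k/C_0\rfloor$ upper or lower bounds on pairwise distances.

Slightly below the exactness threshold $k=m$ of~\cite{wk24}, Theorem~\ref{thm:alg}(ii) fails unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\begin{proposition}
It is NP-hard to approximate $\vol(\cS)$ within a factor $2$ for QMPs with $k$ columns and $m=k+3$ inequality constraints. This remains true when $x_0$, $r$ and $D$ are given as in Theorem~\ref{thm:alg}, with $D/r$ polynomial in the dimension.
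\end{proposition}
\begin{proof}
Take a graph with $N$ vertices, $k\geq1$ edges and clique number $\omega$. For $U\in\R^{N\times k}$ with rows $u_i$, let $Q(U)\in\R^k$ have the coordinate $\ip{u_i,u_j}$ for each edge $ij$. As $|Q(U)|$ is convex in $UU^\top$, its maximum $M$ over $\|U\|_F\leq1$ is attained at a matrix of rank one. The Motzkin--Straus theorem~\cite{ms} then gives $M^2=\frac12(1-1/\omega)$. Different values of $\omega$ give values of $M$ that differ by at least $1/(4N^2)$.

Let $\eta:=N^{-6}$, and let $\Delta:=\{\zeta\in\R^k:\zeta_e\geq-\eta\ \forall e,\ \sum_e\zeta_e\leq\eta\}$. This is a simplex contained in $B_{(k+1)\eta}$. Add a row $v\in\R^k$ and a block $Z\in\R^{N^5\times k}$ to the variable, and impose the $k+3$ inequalities
\[
v-Q(U)\in\Delta,\qquad\|U\|_F^2\leq1,\qquad\|Z\|_F^2\leq|v|^2 .
\]
The feasible set has radius at most $C$. For one edge $ij$, take $u_i=u_j=(\frac12,0,\dots,0)$, all other rows of $U$ zero, $v=Q(U)$ and $Z=0$. This point has slack at least $\eta$ in every constraint, so $D/r$ is polynomial after scaling.

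Let $L:=N^5k$. Up to an explicit factor, the volume equals $\mathbb E|Q(U)+\zeta|^L$, where $U$ is uniform in the unit ball and $\zeta$ is uniform in $\Delta$. The map $Q$ is $2$-Lipschitz on the unit ball, and $U$ is within $\eta$ of a given maximizer with probability at least $(\eta/2)^{Nk}$. Hence
\[
(\eta/2)^{Nk/L}\big(M-(k+3)\eta\big)\leq\left(\mathbb E|Q(U)+\zeta|^L\right)^{1/L}\leq M+(k+1)\eta .
\]
A factor $2$ approximation of the volume thus determines $M$ to within $CN^{-4}\log N$. For large $N$, this determines $\omega$.
\end{proof}

\subsection{Sets defined by spherical constraints}

If every $A_i$ is a multiple of the identity, then $k=n$. Consider the region that remains when fewer than $\lfloor n/C_0\rfloor$ open balls or half-spaces are removed from the unit ball of $\R^n$. If it has positive volume, then Theorem~\ref{thm:iso} shows that its Cheeger constant is at least $10^{-4}\sqrt n/2$. This is the same order as for the ball itself, whatever the sizes and positions of the obstacles.

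In contrast, $n+1$ constraints of this kind can produce a disconnected set. Require that $(|x|^2,x_1,\dots,x_{n-1})$ lie in a small simplex around $(1,0,\dots,0)$. This is a system of $m=k+1$ quadratic inequalities, and its solution set consists of disjoint neighborhoods of the two points $(0,\dots,0,\pm1)$. We leave open whether Theorem~\ref{thm:iso} holds under the hypothesis $k\geq m+C$, with $\sqrt k$ replaced by $\sqrt{k-m}$.

\end{document}
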